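\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\CI{\mathrm{CI}}
\def\SK{\mathrm{SK}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\bF{\mathbf{F}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\bK{\mathbf{K}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Id{\mathrm{Id}}

\title{On the Uncomputability of the Communication Complexity of Secret Key Generation for Three Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

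\maketitle

\begin{abstract}
In the source model of Csisz\'ar and Narayan, the secret key (SK) capacity is given by a linear program. No general formula is known for the communication complexity, which is the least rate of public discussion that attains this capacity. Tyagi characterized it for two terminals in terms of interactive common information, and Mukherjee and Kashyap asked for a computable characterization of the latter quantity for more terminals. We show that neither quantity is computable, already for three terminals. Given a rational distribution on three finite alphabets, whose sizes are part of the input, no algorithm can approximate either quantity to within any fixed additive constant. This holds for unlimited interaction and for every fixed number $r\ge 3$ of transmissions. The SK capacity under a constraint on the total discussion rate is likewise uncomputable. The proof relates communication complexity to packings of orthogonal subspaces on a tripartite graph, and then applies the undecidability theorem for nonlocal games of Bowen, Chapman and Vidick.
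\end{abstract}

\section{Introduction}\label{sec:intro}

In the multiterminal source model of Csisz\'ar and Narayan \cite{CN04}, several terminals observe the components of a memoryless source. They talk over a public channel in order to agree on a secret key (SK) about which the public messages reveal almost nothing. The largest possible key rate, the \emph{SK capacity}, is the value of an explicit linear program. The standard protocol that attains it lets every terminal learn the entire source, and often communicates more than it needs to. The least rate of communication that suffices to attain SK capacity is called the \emph{communication complexity}, and is denoted by $R_{\SK}$. This paper is about whether $R_{\SK}$ can be computed from the distribution of the source.

For two terminals, Tyagi \cite{Tyagi13} showed that $R_{\SK}$ is the difference between an ``interactive common information'' and the mutual information. For each number $r$ of transmissions, he gave a single-letter formula for the interactive common information $\CI^r$. Liu, Cuff and Verd\'u \cite{LCV17} extended this to the whole tradeoff between key rate and communication rate. Mukherjee and Kashyap \cite{MK14} defined $\CI^r$ for any number of terminals, derived from it a lower bound on $R_{\SK}$, and posed the problem of finding a computable characterization of $\CI^r$. Later work produced single-letter bounds on $R_{\SK}$, together with conditions under which omniscience is optimal \cite{MKS16}, \cite{CMKZ18}. Chan \cite{Chan19} then determined $R_{\SK}$ for all hypergraphical sources. He also showed that his general single-letter converse can be loose.

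We prove that no computable characterization exists once there are three terminals. There is no algorithm that takes a rational distribution on three finite alphabets and returns $R_{\SK}$ to within one bit, or within any other fixed number of bits (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). The same is true of $\CI^r$ for every $r\ge3$, which answers the question of \cite{MK14} about this quantity in the negative. It is also true of the SK capacity under a constraint on the total communication rate. Furthermore, no algorithm can list lower bounds that always converge to $R_{\SK}$ or to $\CI^r$. This rules out single-letter formulas like Tyagi's, and three is the smallest number of terminals for which such a formula for $\CI^r$ fails to exist. All of this happens in the basic model: there are no helpers, the eavesdropper has no side information, and the SK capacity is known in closed form.

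The mechanism can be seen in a small example. To attain capacity for our sources, the communication and the key must together make the terminals' observations nearly independent. Suppose that two terminals observe integers $A$ and $B$ whose joint pmf is proportional to $e^{\theta AB}$. The dependence can be removed by disclosing $A$, or by disclosing $B$. Over two samples, it can also be removed by disclosing $A_1-A_2$ and $B_1+B_2$. More generally, it is enough that the two sequences remain uncertain only along orthogonal subspaces. We place such an integer at each vertex of a tripartite graph, with one part for each terminal, and such an interaction on each edge. Saving communication then amounts to assigning large subspaces to the vertices so that adjacent vertices get orthogonal subspaces. Our main technical result (Theorem~\ref{th:bounds}) is that an arbitrary interactive protocol yields an approximately orthogonal assignment of this kind.

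These assignments are the \emph{projective packings} of quantum graph theory. Their connection with nonlocal games is developed in \cite{MRV16}, and gap-preserving reductions of a similar kind to ours appear in \cite{MSS25}. Our source of undecidability is the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20} due to Bowen, Chapman and Vidick \cite{BCV25}. Nonlocal games were used in \cite{LALS20} to study classical multiple-access channels. Undecidability is also known for network coding and for entropic vectors \cite{Li23}, \cite{KY22}, \cite{Yashfe25}. Several memoryless channel capacities have recently been shown to be uncomputable; see \cite{Xiao26}, \cite{GN26} and the references in the latter. We do not use these results. Our converse combines the pinning argument of \cite{Montanari08}, \cite{RT12} with the triangular transport map of Knothe \cite{Knothe57}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:bounds} introduces our sources and bounds their communication complexity from both sides. The uncomputability results are proved in Section~\ref{sec:main}, and Section~\ref{sec:conc} contains some closing remarks.

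\section{Preliminaries}\label{sec:prelim}

We follow the model of \cite{MK14}. Entropies and $\log$ are to base $2$, while divergences $D(\cdot\|\cdot)$ are in nats. A source is a triple $X=(X_1,X_2,X_3)$ of random variables on finite alphabets. Terminal $i$ observes the component $X_i^n$ of $n$ i.i.d.\ copies $X^n$ of $X$. An \emph{$r$-interactive communication} $\bF$ consists of $r$ public transmissions, each of which is a function of its sender's observation and the earlier transmissions. If $\cF$ is the range of $\bF$, the rate of $\bF$ is $\frac1n\log|\cF|$. All these objects are sequences indexed by $n$.

\begin{definition}
A function $\bJ$ of $X^n$ is a \emph{common randomness (CR)} obtained from $\bF$ if there are functions $J_i$ of $(X_i^n,\bF)$ such that $\Pr\{J_1=J_2=J_3=\bJ\}\to1$. A CR $\bK$ is an \emph{SK} if $I(\bK;\bF)\to0$. The rate of the SK is $\liminf_n\frac1nH(\bK)$.
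\end{definition}

The SK capacity $\bI(X)$ is the supremum of the rates of SKs. We write $C(R)$ for the same supremum taken under the constraint $\limsup_n \frac1n\log|\cF|\le R$.

\begin{definition}
For $r\ge3$, $R_{\SK}^r$ is the infimum of the numbers $R$ such that, for every $\epsilon>0$, an SK of rate at least $\bI(X)-\epsilon$ can be obtained from an $r$-interactive communication of rate at most $R+\epsilon$. The \emph{communication complexity} is $R_{\SK}=\inf_r R_{\SK}^r$.
\end{definition}

For a triple $A=(A_1,A_2,A_3)$ and a random variable $W$, the conditional total correlation is
\[
T(A|W)=\sum_{i=1}^3H(A_i|W)-H(A|W)\ \ge 0,
\]
and $T(A)$ is its unconditional version. If $U$ is a function of $(A_i,W)$, then the chain rule gives
\begin{equation}
T(A|W,U)=T(A|W)-\sum_{j\ne i}I(U;A_j|W). \label{eq:T}
\end{equation}

For three terminals, the feasible set of the linear program for $\bI(X)$ in \cite{CN04} has five extreme points. Accordingly, $\bI(X)$ is the smallest of the five numbers
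\begin{gather*}
\tfrac12T(X),\qquad I(X_i;X_j,X_k)\quad(i=1,2,3),\\
H(X)-\textstyle\sum_i H(X_i|X_j,X_k),
\end{gather*}
where $\{i,j,k\}=\{1,2,3\}$. We say that the source is \emph{strict Type~S} (cf.\ \cite{MKS16}) if $\frac12T(X)$ is strictly smaller than the other four. Every source that we construct has this property. For such sources, the definition of interactive common information in \cite{MK14} takes the following form.

\begin{definition}
Let $X$ be strict Type~S and let $r\ge3$. An \emph{$r$-interactive common information} is a pair $(\bJ,\bF)$ with $T(X^n|\bJ,\bF)=o(n)$, where $\bJ$ is a CR obtained from the $r$-interactive communication $\bF$. The infimum of $\limsup_n\frac1nH(\bJ,\bF)$ over these pairs is $\CI^r(X)$, and $\CI(X)=\inf_r\CI^r(X)$.
\end{definition}

Our converse uses only one property of interactive protocols. Call a finite-valued random variable $W$ \emph{rectangular} if
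\[
\Pr\{W=w\mid X^n=(x_1,x_2,x_3)\}=\prod_{i=1}^3f_i(w,x_i)
\]
for some non-negative functions $f_i$. Every interactive communication is rectangular, and it remains so if we append a function of one terminal's observation and the communication. The next lemma is a form of the argument used in \cite{Tyagi13} and \cite[Theorem~2]{MK14}.

\begin{lemma}\label{lem:rect}
Let $X$ be strict Type~S.
\begin{itemize}
\item[(a)] If $(\bJ,\bF)$ is an $r$-interactive common information, then there is a rectangular $W$ with $T(X^n|W)=o(n)$ and $H(W)\le H(\bJ,\bF)+o(n)$.
\item[(b)] If an SK of rate at least $\bI(X)-\delta$ is obtained from $\bF$, then there is a rectangular $W$ with $T(X^n|W)\le2\delta n+o(n)$ and $H(W)\le\log|\cF|+n\bI(X)+o(n)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (a), take $W=(\bF,J_1)$. By Fano's inequality, $H(\bJ|J_1)$ and $H(J_1|\bJ)$ are $o(n)$. So replacing $\bJ$ by $J_1$ changes each of the entropies involved by $o(n)$.

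For (b), take $W=(\bF,K_1)$, where $K_1$ is the estimate of the key at terminal~1. Applying \eqref{eq:T} to each transmission gives $T(X^n|\bF)\le T(X^n)=2n\bI(X)$. By Fano's inequality, $I(K_1;X_j^n|\bF)=H(K_1|\bF)-o(n)$ for $j=2,3$. One more application of \eqref{eq:T} gives
\[
0\le T(X^n|W)\le 2n\bI(X)-2H(K_1|\bF)+o(n).
\]
Secrecy and Fano's inequality give $H(K_1|\bF)\ge n(\bI(X)-\delta)-o(n)$, which proves the first claim. The display also shows that $H(K_1|\bF)\le n\bI(X)+o(n)$, which proves the second.
\end{IEEEproof}

Finally, $\Id$ denotes an identity matrix. For a real $d\times d$ matrix $A$, we write $\tau(A)=\frac1d\tr A$, and $\|A\|_*$ for the sum of the singular values of $A$. A \emph{projection} is always an orthogonal projection.

\section{Bounds on $R_{\SK}$ for the Bilinear Model}\label{sec:bounds}

Let $\cG=(\cV,\cE)$ be a simple graph on $\cV=\{1,\ldots,N\}$. Suppose that $\cV$ is partitioned into three sets $\cV_1,\cV_2,\cV_3$, none of which contains both ends of an edge. Fix an integer $q\ge2$ and a rational number $0<\eta\le1$, and put
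\begin{equation}
\kappa=\left\lceil\frac{4N^2q^2}{\eta}\right\rceil,\qquad
\rho=\frac{\eta}{12\,\kappa^{2N}}. \label{eq:param}
\end{equation}
For each edge $uv$, let $\theta_{uv}=\ln(1+\kappa^{-u-v})$. Then
\begin{equation}
\tfrac12\kappa^{-u-v}\le\theta_{uv}\le\kappa^{-u-v},\qquad
q^2\sum_{uv\in\cE}\theta_{uv}\le\tfrac14. \label{eq:theta}
\end{equation}
Let $Z=(Z_v:v\in\cV)$ take values in $\{0,\ldots,q-1\}^N$, with pmf proportional to $e^{\Phi(z)}$, where
\[
\Phi(z)=\sum_{uv\in\cE}\theta_{uv}z_uz_v.
\]
Write $Y_i=(Z_v:v\in\cV_i)$ and $Y=(Y_1,Y_2,Y_3)$. Let $\xi=(\xi_{12},\xi_{13},\xi_{23})$ consist of three independent uniform bits, independent of $Z$, and set $\xi_{ji}=\xi_{ij}$. The \emph{bilinear model} with parameters $(\cG,q,\eta)$ is the source
\[
X_i=(Y_i,\xi_{ij},\xi_{ik}),\qquad\{i,j,k\}=\{1,2,3\}.
\]
Its pmf is rational, and can be computed from the parameters.

Since $0\le\Phi\le\frac14$, no value of $Z$ has probability above $e^{1/4}q^{-N}$. Therefore
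\begin{equation}
H(Y)\ge N\log q-\tfrac12,\qquad T(Y)\le\tfrac12. \label{eq:weak}
\end{equation}
It follows that $\frac12T(X)=\frac12(3+T(Y))\le\frac74$. The bits $\xi$ alone contribute at least $2$ to each of the other four numbers in the formula for $\bI(X)$. So the model is strict Type~S, and
\begin{equation}
\tfrac32\le\bI(X)=\tfrac12T(X)\le\tfrac74. \label{eq:cap}
\end{equation}

\begin{definition}
For $\epsilon\ge0$, an \emph{$\epsilon$-packing} of $\cG$ is a family $(P_v:v\in\cV)$ of projections on some $\R^d$ such that $\tau(P_uP_v)\le\epsilon$ for all $uv\in\cE$. Its \emph{value} is $\sum_v\tau(P_v)$. The supremum of the values of $\epsilon$-packings, over all $d$, is $\alpha_\epsilon(\cG)$.

For a positive integer $\nu$, a packing is \emph{$\nu$-integral} if each matrix $\nu(\Id-P_v)$ has integer entries, and the absolute values in each of its rows sum to at most $2\nu$.
\end{definition}

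The theorem of this section bounds the communication complexity from both sides in terms of packings. It will be important that the error terms depend neither on the dimension $d$ nor on the protocol.

\begin{theorem}\label{th:bounds}
Let $X$ be the bilinear model with parameters $(\cG,q,\eta)$.
\begin{itemize}
\item[(a)] If $\cG$ has a $\nu$-integral $0$-packing of value $\alpha$, then both $\CI^3(X)$ and $R_{\SK}^3+\bI(X)$ are at most
\[
(N-\alpha)\log(4\nu q)+3.
\]
The communication that achieves this is non-interactive.
\item[(b)] For every $n$, and every rectangular $W$ that satisfies $T(X^n|W)\le\rho^{16}n$,
\[
\tfrac1nH(W)\ge(N-\alpha_\eta(\cG))\log q-5N-4.
\]
\end{itemize}
\end{theorem}

Part~(b) needs four lemmas. We write $Y(t)$ and $Z_v(t)$ for the $t$th samples, and regard $Z_v^n$ as a column vector in $\R^n$. We also put
\[
\Phi_n=\sum_{t=1}^n\Phi(Z(t))=\sum_{uv\in\cE}\theta_{uv}\langle Z_u^n,Z_v^n\rangle.
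\]
A pmf $\mu$ on the alphabet of $Y^n$ will be called a \emph{tilt} if it has the form
\[
\mu(y_1,y_2,y_3)=f_1(y_1)f_2(y_2)f_3(y_3)\,e^{\Phi_n(y_1,y_2,y_3)}
\]
with all $f_i\ge0$. We denote by $\bar\mu$ the product of the three marginals of $\mu$, and we set
\[
\Delta(\mu)=\E_\mu\Phi_n-\E_{\bar\mu}\Phi_n .
\]
The first lemma is an instance of the Gibbs variational principle.

\begin{lemma}\label{lem:gibbs}
If $\mu$ is a tilt and $\pi$ is a pmf with the same three marginals as $\mu$, then
\[
\E_\pi\Phi_n-\E_{\bar\mu}\Phi_n\le D(\pi\|\bar\mu)+\Delta(\mu).
\]
\end{lemma}

\begin{IEEEproof}
The support of $\mu$ is a product set, so it equals the support of $\bar\mu$ and contains that of $\pi$. On this set, $\ln(\mu/\bar\mu)-\Phi_n$ is a sum of functions of the individual $y_i$. It therefore has the same mean under $\pi$ as under $\mu$. Hence
\begin{align*}
0&\le D(\pi\|\mu)=D(\pi\|\bar\mu)-\E_\pi\ln(\mu/\bar\mu)\\
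&=D(\pi\|\bar\mu)-D(\mu\|\bar\mu)-\E_\pi\Phi_n+\E_\mu\Phi_n .
\end{align*}
The lemma follows since $D(\mu\|\bar\mu)\ge0$.
\end{IEEEproof}

The next lemma attaches to an arbitrary discrete distribution a matrix that controls its entropy. We prove it at the end of the section.

\begin{lemma}\label{lem:knothe}
Let $g$ be a standard Gaussian vector in $\R^L$. Every pmf on $\{0,\ldots,q-1\}^L$ is the law of a function $\zeta$ of $g$ for which the matrix $\Gamma=\E[\zeta g^{\top}]$ has the following properties. It is lower triangular with non-negative diagonal, each of its rows has Euclidean norm at most $q$, and
\[
H(\zeta)\le\log\det(\Id+\Gamma)+3L.
\]
\end{lemma}

These two lemmas let us extract a packing from a tilt. The idea is to give the Gaussian vectors behind two adjacent vertices a correlation $\rho$. This costs a divergence of order $\rho^2n$. Unless the corresponding matrices are nearly orthogonal, it raises the mean of $\Phi_n$ by an amount of order $\rho n$, which Lemma~\ref{lem:gibbs} forbids. The rapidly decreasing weights $\theta_{uv}$ allow us to treat one edge at a time.

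\begin{lemma}\label{lem:tilt}
If $\mu$ is a tilt with $\Delta(\mu)\le\rho^2n$, then its entropy satisfies
\[
H(\mu)\le n\big(\alpha_\eta(\cG)\log q+5N\big).
\]
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:knothe} to each of the three marginals of $\mu$, listing the coordinates $Z_v(t)$ in increasing order of $v$, and for each $v$ in increasing order of $t$. This represents $Y_i^n$ as a function of independent standard Gaussian vectors $g_v\in\R^n$, $v\in\cV_i$. For $u,u'$ in the same part, define the $n\times n$ block
\[
\Gamma_{u'u}=\E[Z_{u'}^n\,g_u^{\top}],
\]
and write $\Gamma_u=\Gamma_{uu}$. Each block has Frobenius norm at most $q\sqrt n$, and $\Gamma_{u'u}=0$ if $u'<u$. By subadditivity of entropy over the three marginals,
\begin{equation}
H(\mu)\le\sum_{v\in\cV}\log\det(\Id+\Gamma_v)+3Nn. \label{eq:Hdet}
\end{equation}

We claim that
\begin{equation}
\|\Gamma_u^{\top}\Gamma_v\|_*\le\eta n\qquad\text{for all }uv\in\cE. \label{eq:orth}
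\end{equation}
Fix an edge $uv$, with $u\in\cV_i$ and $v\in\cV_j$. By the singular value decomposition, there is an orthogonal matrix $O$ with $\tr(\Gamma_uO\Gamma_v^{\top})=\|\Gamma_u^{\top}\Gamma_v\|_*$. Take all $N$ Gaussian vectors to be jointly Gaussian, with $\E[g_ug_v^{\top}]=\rho\,O$ and with every other pair of distinct vectors independent. Let $\pi$ be the resulting law of $Y^n$. The vectors belonging to any one terminal are still independent, so $\pi$ has the same marginals as $\mu$. Taking all the vectors to be independent would give $\bar\mu$. So, by data processing,
\begin{equation}
D(\pi\|\bar\mu)\le-\tfrac n2\ln(1-\rho^2)\le\rho^2n. \label{eq:div}
\end{equation}

Now consider an edge $u'v'$ with $u'\in\cV_i$ and $v'\in\cV_j$. Under $\pi$, the covariance of $Z_{u'}(t)$ and $Z_{v'}(t)$ equals that of $\E[Z_{u'}(t)|g_u]$ and $\E[Z_{v'}(t)|g_v]$. Expand these two functions in Hermite polynomials of $g_u$ and of $Og_v$, respectively. The vectors $g_u$ and $Og_v$ have cross-covariance $\rho\,\Id$. Hence the terms of degree $p\ge1$ contribute $\rho^p$ times the inner product of their coefficient vectors in the orthonormal Hermite basis. Degree one contributes the $(t,t)$ entry of $\rho\,\Gamma_{u'u}O\Gamma_{v'v}^{\top}$. Both functions have variance at most $q^2$, so by the Cauchy--Schwarz inequality the higher degrees contribute at most $\rho^2q^2$ in absolute value. Thus
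\begin{multline}
\sum_{t=1}^n\Cov_\pi\big(Z_{u'}(t),Z_{v'}(t)\big)\\
\ge\rho\tr(\Gamma_{u'u}O\Gamma_{v'v}^{\top})-\rho^2q^2n. \label{eq:cov}
\end{multline}
The trace in \eqref{eq:cov} is at most $q^2n$ in absolute value, and it vanishes unless $u'\ge u$ and $v'\ge v$. If $u'\ge u$ and $v'\ge v$, but $(u',v')\ne(u,v)$, then $\theta_{u'v'}\le2\theta_{uv}/\kappa$ by \eqref{eq:theta}. Edges that meet the third part have zero covariance under $\pi$. We multiply \eqref{eq:cov} by $\theta_{u'v'}$, sum over the edges and use \eqref{eq:theta}, to get
\begin{multline*}
\E_\pi\Phi_n-\E_{\bar\mu}\Phi_n\\
\ge\rho\,\theta_{uv}\Big(\|\Gamma_u^{\top}\Gamma_v\|_*-\frac{2N^2q^2n}{\kappa}\Big)-\rho^2n.
\end{multline*}
By Lemma~\ref{lem:gibbs} and \eqref{eq:div}, the left-hand side is at most $2\rho^2n$. Since $\theta_{uv}\ge\frac12\kappa^{-2N}$, we obtain
\[
\frac1n\|\Gamma_u^{\top}\Gamma_v\|_*\le\frac{2N^2q^2}{\kappa}+6\rho\kappa^{2N}\le\eta,
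\]
where the last step uses \eqref{eq:param}. This proves \eqref{eq:orth}.

Let $P_v$ be the projection onto the span of the left singular vectors of $\Gamma_v$ whose singular values are at least $1$. Then $P_v=\Gamma_vB_v$ for a matrix $B_v$ of operator norm at most $1$. For an edge $uv$, \eqref{eq:orth} gives
\[
\tr(P_uP_v)=\tr(B_u^{\top}\Gamma_u^{\top}\Gamma_vB_v)\le\eta n.
\]
So $(P_v)$ is an $\eta$-packing in $\R^n$, and $\sum_v\tr P_v\le n\alpha_\eta(\cG)$.

Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $\Gamma_v$. The $t$th largest singular value of $\Id+\Gamma_v$ is at most $1+\sigma_t$. If $\sigma_t<1$, then $\log(1+\sigma_t)\le1$. If $\sigma_t\ge1$, then
\[
\log(1+\sigma_t)\le1+\log q+\log(\sigma_t/q)\le1+\log q+\sigma_t^2/q^2.
\]
As $\sum_t\sigma_t^2\le q^2n$, we get $\log\det(\Id+\Gamma_v)\le(\tr P_v)\log q+2n$. Substituting this in \eqref{eq:Hdet} proves the lemma.
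\end{IEEEproof}

The last lemma will be used to make $\Delta(\mu)$ small. It is a variant of the pinning lemmas in \cite{Montanari08}, \cite{RT12}. For $\cT\subseteq\{1,\ldots,n\}$, we write $Y(\cT)=(Y(t):t\in\cT)$.

\begin{lemma}\label{lem:pin}
If $T(Y^n|W_0)\le\rho^{16}n$, then there is a set $\cT$ with $|\cT|\le\rho^8n$ such that
\[
\sum_{t=1}^nT\big(Y(t)\mid W_0,Y(\cT)\big)\le\rho^8n.
\]
\end{lemma}

\begin{IEEEproof}
Let $t_1,\ldots,t_n$ be any ordering of the samples. By the chain rule, and since conditioning reduces entropy,
\[
T(Y^n|W_0)\ge\sum_{j=0}^{n-1}T\big(Y(t_{j+1})\mid W_0,Y(t_1),\ldots,Y(t_j)\big).
\]
Let $a_j\ge0$ be the average of the $j$th term over all orderings. More than $\rho^8n$ of the indices $j$ satisfy $j\le\rho^8n$, so one of these has $a_j\le\rho^8$. Hence there is a set $\cT$ of size $j$ for which the average of $T(Y(t)|W_0,Y(\cT))$ over $t\notin\cT$ is at most $\rho^8$. The terms with $t\in\cT$ are zero.
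\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bounds}]

\textit{Part (a).} Let $(P_v)$ be the given packing, in dimension $d$. For each edge $uv$ we have $\tau(P_uP_v)=0$, and hence $P_uP_v=0$. We treat $X^d$ as a single symbol, and define
\[
A_v=(\Id-P_v)Z_v^d .
\]
The vector $A_v$ is determined by a fixed set of $\rank(\Id-P_v)$ of its coordinates. By $\nu$-integrality, each coordinate takes at most $4\nu(q-1)+1\le4\nu q$ values. Let
\[
S_i=(A_v:v\in\cV_i),\qquad U_i=(S_i,\xi_{ij}^d,\xi_{ik}^d),
\]
and $U=(U_1,U_2,U_3)$. Terminal $i$ can compute $U_i$, and
\begin{equation}
\tfrac1dH(U)\le(N-\alpha)\log(4\nu q)+3. \label{eq:HU}
\end{equation}

For each edge $uv$, the vectors $Z_u^d-A_u=P_uZ_u^d$ and $Z_v^d-A_v=P_vZ_v^d$ are orthogonal. So
\[
\langle Z_u^d,Z_v^d\rangle=\langle A_u,Z_v^d\rangle+\langle Z_u^d,A_v\rangle-\langle A_u,A_v\rangle .
\]
Given $U$, the function $\Phi_d$ is thus a sum of functions of the individual $Z_v^d$. The conditioning also restricts each $Z_v^d$ separately. Hence $T(X^d|U)=0$. With $h_i=H(U|X_i^d)$, this gives
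\begin{align}
2d\,\bI(X)&=T(X^d)-T(X^d|U)\nonumber\\
&=2H(U)-(h_1+h_2+h_3). \label{eq:key}
\end{align}

Put $R_i=\frac12(h_j+h_k-h_i)$. We claim that, for every ordering $(i,j,k)$ of the terminals,
\begin{equation}
R_i+R_k=h_j,\qquad R_i\ge H(U_i|U_k,X_j^d). \label{eq:SW}
\end{equation}
The equality is immediate. For the inequality, let $b_i=H(S_i)$. The bits of $\xi^d$ in $U_i$ are determined by $(U_k,X_j^d)$, so $H(U_i|U_k,X_j^d)\le b_i$. Also, $h_j=d+H(S_i,S_k|Y_j^d)$. By data processing and \eqref{eq:weak}, the triple $(S_i,Y_j^d,S_k)$ has total correlation at most $d/2$. Therefore
\[
d/2+b_i+b_k\le h_j\le d+b_i+b_k .
\]
The lower bounds for $h_j$ and $h_k$, with the upper bound for $h_i$, give $R_i\ge b_i$. This proves \eqref{eq:SW}.

The conditions \eqref{eq:SW} are the Slepian--Wolf conditions for terminal $j$ to decode $(U_i,U_k)$ with side information $X_j^d$. Fix $\epsilon>0$ and let $n'=\lfloor n/d\rfloor$. Each terminal $i$ broadcasts a random bin index of $U_i^{n'}$, at a rate of $R_i+\epsilon$ bits per block. By a union bound over the three decoders, some choice of bins makes $\bJ=U^{n'}$ a CR. The communication $\bF$ is a function of $\bJ$, and $T(X^n|\bJ)=O(1)$. Hence $\CI^3(X)\le\frac1dH(U)$.

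We now apply privacy amplification \cite[Appendix~B]{CN04}. If $\bF$ is a function of the i.i.d.\ sequence $U^{n'}$ with at most $2^{n'R}$ values, then for every rate below $H(U)-R$ there is a function $\bK$ of $U^{n'}$, of that rate, with $I(\bK;\bF)\to0$. By \eqref{eq:key}, $H(U)-\sum_iR_i=d\,\bI(X)$. Letting $\epsilon\to0$, we conclude that
\[
R_{\SK}^3\le\tfrac1d\textstyle\sum_iR_i=\tfrac1dH(U)-\bI(X).
\]
Together with \eqref{eq:HU}, this proves (a).

\textit{Part (b).} Let $W_0=(W,\xi^n)$. By \eqref{eq:T},
\[
T(Y^n|W_0)=T(X^n|W_0)\le T(X^n|W)\le\rho^{16}n.
\]
Take the set $\cT$ given by Lemma~\ref{lem:pin}, and put $W'=(W_0,Y(\cT))$. Let $\mu_w$ be the law of $Y^n$ given $W'=w$. Since $W$ is rectangular, and the additional conditioning restricts each terminal's observation separately, every $\mu_w$ is a tilt.

Recall that $0\le\Phi\le\frac14$. Applying Pinsker's inequality to each sample gives
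\[
|\Delta(\mu_w)|\le\sum_{t=1}^n\sqrt{T(Y(t)\mid W'=w)}.
\]
By Jensen's inequality and Lemma~\ref{lem:pin}, $\E|\Delta(\mu_{W'})|\le\rho^4n$. By Markov's inequality, the hypothesis of Lemma~\ref{lem:tilt} therefore fails with probability at most $\rho^2$. When it fails, we use the bound $H(\mu_w)\le nN\log q$. Thus
\[
\tfrac1nH(Y^n|W')\le\alpha_\eta(\cG)\log q+5N+\rho^2N\log q.
\]
On the other hand,
\begin{align*}
nH(Y)-H(Y^n|W')&\le H(W')\\
&\le H(W)+3n+\rho^8nN\log q.
\end{align*}
By \eqref{eq:param}, $2\rho^2N\log q\le\frac12$. Combining these inequalities with \eqref{eq:weak} proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:knothe}]
We use Knothe's construction \cite{Knothe57}. Let $G$ be the standard Gaussian distribution function. Having defined $\zeta_1,\ldots,\zeta_{j-1}$, let $\zeta_j$ be the quantile, at level $G(g_j)$, of the prescribed conditional law of the $j$th coordinate given these values. Then $\zeta$ has the prescribed law. Since $\zeta_j$ depends only on $g_1,\ldots,g_j$, the matrix $\Gamma$ is lower triangular. By Bessel's inequality, its $j$th row has squared norm at most $\E\zeta_j^2\le q^2$.

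Let $m_j$ be the value that $\zeta_j$ takes when $g_j=0$. It is an integer determined by $\zeta_1,\ldots,\zeta_{j-1}$. As $\zeta_j$ is non-decreasing in $g_j$,
\[
\Gamma_{jj}=\E[(\zeta_j-m_j)g_j]=\E\big[|\zeta_j-m_j|\,|g_j|\big].
\]
Given $g_1,\ldots,g_{j-1}$ and the sign of $g_j$, both factors are non-decreasing functions of $|g_j|$, and so their covariance is non-negative. Hence $\Gamma_{jj}\ge\sqrt{2/\pi}\;\E|\zeta_j-m_j|$.

A non-negative integer random variable with mean $a$ has entropy at most $\log(e(1+a))$. Allowing one more bit for the sign of $\zeta_j-m_j$, we get
\begin{align*}
H(\zeta_j|\zeta_1,\ldots,\zeta_{j-1})&\le\log\Big(2e\big(1+\sqrt{\pi/2}\;\Gamma_{jj}\big)\Big)\\
&\le\log(1+\Gamma_{jj})+3,
\end{align*}
since $2e\sqrt{\pi/2}<8$. Summing over $j$ completes the proof.
\end{IEEEproof}

\section{The Uncomputability of Communication Complexity}\label{sec:main}

Our main result is the following. A source is presented to an algorithm by listing its alphabets and its rational pmf.

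\begin{theorem}\label{th:main}
There is an algorithm that takes a Turing machine $\mathsf{M}$ and a positive integer $c$, and returns a three-terminal strict Type~S source $X$ with rational pmf, an integer $R_0$ and a rational $\delta>0$, with the following properties.
\begin{itemize}
\item[(a)] If $\mathsf{M}$ halts, then $R_{\SK}^3<R_0$ and $\CI^3(X)\le R_0$.
\item[(b)] If $\mathsf{M}$ does not halt, then $R_{\SK}\ge R_0+c$ and $\CI(X)\ge R_0+c$. Moreover, every communication from which an SK of rate at least $\bI(X)-\delta$ is obtained satisfies $\liminf_n\frac1n\log|\cF|\ge R_0+c$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider three-terminal sources with rational pmfs on arbitrary finite alphabets, and fix $r\ge3$.
\begin{itemize}
\item[(a)] For none of $R_{\SK}$, $R_{\SK}^r$, $\CI(X)$ and $\CI^r(X)$ is there an algorithm that approximates it to within a fixed additive constant.
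\item[(b)] For none of these quantities is there an algorithm that, for every source, lists rational lower bounds whose supremum is that quantity.
\item[(c)] No algorithm, given a source and an integer $R$, approximates $C(R)$ to within a fixed additive constant.
\end{itemize}
The statements about $R_{\SK}$ and $C(R)$ also hold for every fixed number $m\ge3$ of terminals.
\end{corollary}

\begin{IEEEproof}
Each of the four quantities is at most $R_0$ if $\mathsf{M}$ halts, and at least $R_0+c$ otherwise. An approximation with error below $c/2$ would therefore decide the halting problem. A list as in (b) would contain a number above $R_0$ exactly when $\mathsf{M}$ does not halt. The non-halting machines would then be recursively enumerable, which they are not.

For (c), note that $C(R_0)=\bI(X)$ if $\mathsf{M}$ halts, and $C(R_0)\le\bI(X)-\delta$ otherwise. The capacity $\bI(X)$ is computable. Replacing $X$ by $X^j$ and $R_0$ by $jR_0$ multiplies the gap $\delta$ by $j$, so the gap can be made as large as we wish.

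For $m>3$, let each additional terminal observe $X_3$. Terminal~3 can send anything that these terminals can, and they can decode anything that it can. So $R_{\SK}$ and $C(R)$ are unchanged.
\end{IEEEproof}

Part~(b) excludes single-letter formulas of the usual kind. Suppose that a quantity is the minimum of a computable continuous function of a pmf, such as a rational combination of entropies, subject to finitely many equalities and non-strict inequalities between such functions. Suppose also that the auxiliary alphabets have computable size. Searching finer and finer grids, with correspondingly relaxed constraints, then produces lower bounds that converge to the minimum by compactness. Tyagi's formula for $\CI^r$ with two terminals is of this kind \cite{Tyagi13}. No such formula exists for three terminals, even if it is allowed to use a computable number of letters.

The rest of this section proves Theorem~\ref{th:main}. We first state the result of \cite{BCV25} on which the proof relies.

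A \emph{game} consists of a finite set $\cS$ of questions, a rational pmf $p$ on $\cS\times\cS$, an answer set $\{0,1\}^{\ell_s}$ for each $s\in\cS$, and a rule that accepts or rejects each pair of answers to each pair of questions. A \emph{(synchronous) strategy} consists of projections $Q_{s,a}$ on a finite-dimensional complex Hilbert space such that $\sum_aQ_{s,a}=\Id$ for every $s$. Its \emph{losing probability} is
\begin{equation}
\sum_{s,s'}p(s,s')\sum_{(a,a')\text{ rejected for }(s,s')}\tau(Q_{s,a}Q_{s',a'}), \label{eq:lose}
\end{equation}
where $\tau$ is the normalized trace. We call the strategy a \emph{permutation strategy} if, for each $s$, there are commuting signed permutation matrices $O_{s,1},\ldots,O_{s,\ell_s}$, each with square $\Id$, such that
\begin{equation}
Q_{s,a}=\prod_{j=1}^{\ell_s}\tfrac12\big(\Id+(-1)^{a_j}O_{s,j}\big). \label{eq:perm}
\end{equation}
The following is contained in the main theorem of \cite{BCV25}, known as $\mathrm{TailoredMIP}^*=\mathrm{RE}$. We omit further properties of the game and of the strategy that we do not need.

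\begin{theorem}[Bowen, Chapman and Vidick \cite{BCV25}]\label{th:BCV}
There is an algorithm that takes a Turing machine $\mathsf{M}$ and returns a game with the following properties. If $\mathsf{M}$ halts, then some permutation strategy has losing probability $0$. If $\mathsf{M}$ does not halt, then every strategy has losing probability at least $\frac12$.
\end{theorem}

The dimension of the perfect strategy has no computable bound. The form \eqref{eq:perm} matters to us because it bounds the denominators of the projections, whatever the dimension.

Fix the game produced from $\mathsf{M}$. Let $\ell=\max_s\ell_s$ and $\nu=2^\ell$. Let $\cV_1$ be the set of all pairs $(s,a)$ of a question and one of its answers. An ordered pair $(u,v)$ of elements $u=(s,a)$ and $v=(s',a')$ of $\cV_1$ is a \emph{conflict} in either of two cases:
\begin{itemize}
\item $s=s'$ and $a\ne a'$;
\item $p(s,s')>0$, and $(a,a')$ is rejected for $(s,s')$.
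\end{itemize}
We allow $u=v$. The set $\cC$ of conflicts is essentially the edge set of the game graph used in \cite{MRV16}. We make this graph tripartite by subdividing each edge twice, as Poljak \cite{Poljak74} did for independent sets. That is, for each conflict $e=(u,v)$ we introduce vertices $e'\in\cV_2$ and $e''\in\cV_3$, and the three edges
\[
ue',\qquad e'e'',\qquad e''v.
\]
Let $\cG$ be the resulting graph, with its $N$ vertices numbered in any way. Set
\begin{equation}
\alpha^*=|\cS|+|\cC|,\qquad \sqrt\eta=\frac1{9600\,N\nu^7}. \label{eq:eta}
\end{equation}

\begin{lemma}\label{lem:game}
If $\mathsf{M}$ halts, then $\cG$ has a $\nu$-integral $0$-packing of value $\alpha^*$. If $\mathsf{M}$ does not halt, then
\[
\alpha_\eta(\cG)\le\alpha^*-\frac1{32\nu^2}.
\]
\end{lemma}

We first show how the lemma gives the theorem.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Put
\begin{align*}
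b&=32\nu^2\big(N(\ell+7)+9+c\big),\\
R_0&=(N-\alpha^*)b+N(\ell+2)+3.
\end{align*}
Let $X$ be the bilinear model with parameters $(\cG,2^b,\eta)$, and let $\delta=\rho^{16}/4$, with $\rho$ as in \eqref{eq:param}. All of these can be computed from $\mathsf{M}$ and $c$.

Suppose that $\mathsf{M}$ halts. By Lemma~\ref{lem:game} and Theorem~\ref{th:bounds}(a), both $\CI^3(X)$ and $R_{\SK}^3+\bI(X)$ are at most
\[
(N-\alpha^*)(b+\ell+2)+3\le R_0.
\]
Since $\bI(X)>0$, this proves (a).

Suppose that $\mathsf{M}$ does not halt. Consider either an interactive common information, or an SK of rate at least $\bI(X)-\delta$. In both cases, the rectangular $W$ given by Lemma~\ref{lem:rect} satisfies $T(X^n|W)\le\rho^{16}n$ for all large $n$. By Theorem~\ref{th:bounds}(b) and Lemma~\ref{lem:game},
\begin{align*}
\tfrac1nH(W)&\ge(N-\alpha^*)b+\frac b{32\nu^2}-5N-4\\
&=R_0+c+2.
\end{align*}
As $\bI(X)<2$ by \eqref{eq:cap}, the upper bounds on $H(W)$ in Lemma~\ref{lem:rect} give all the assertions in (b).
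\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:game}]
Suppose that $\mathsf{M}$ halts, and let $(Q_u:u\in\cV_1)$ be a permutation strategy with losing probability $0$. These are real projections, and $Q_uQ_v=0$ for every conflict $(u,v)$. Put $P_u=Q_u$ for $u\in\cV_1$. For $e=(u,v)\in\cC$, put $P_{e'}=\Id-Q_u$ and $P_{e''}=Q_u$. This is a $0$-packing of value $|\cS|+|\cC|$. Expanding \eqref{eq:perm} shows that $Q_{s,a}$ is an average of $2^{\ell_s}$ signed permutation matrices. So the packing is $\nu$-integral.

Now suppose that $\mathsf{M}$ does not halt, and let $(P_v)$ be an $\eta$-packing of value $\alpha$. We turn it into a strategy in two steps. Write $\omega=\sqrt\eta$ and $\|A\|=\tau(A^{\top}A)^{1/2}$. This norm does not increase under multiplication by a projection, and $|\tau(A)|\le\|A\|$. The packing condition says that $\|P_uP_v\|\le\omega$ for each edge $uv$ of $\cG$.

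\textit{Step 1: Undoing the subdivision.} For $e\in\cC$, let
\[
D_e=\Id-P_{e'}-P_{e''},
\]
and let $\Pi_e$ be the spectral projection of $D_e$ for the eigenvalues above $\frac12$. The matrix $D_e^2-D_e=P_{e'}P_{e''}+P_{e''}P_{e'}$ has norm at most $2\omega$. Every real $\lambda$ is within $2|\lambda^2-\lambda|$ of the nearer of $0$ and $1$. Hence $\|D_e-\Pi_e\|\le4\omega$, and
\[
\tau(\Pi_e)\le1-\tau(P_{e'})-\tau(P_{e''})+4\omega.
\]
For $u\in\cV_1$, intersect the range of $P_u$ with the kernels of $\Pi_e$ for all conflicts $e$ whose first element is $u$. Let $\hat P_u$ be the projection onto this intersection. Counting dimensions gives
\begin{align}
\sum_{u\in\cV_1}\tau(\hat P_u)&\ge\sum_{u\in\cV_1}\tau(P_u)-\sum_{e\in\cC}\tau(\Pi_e)\nonumber\\
&\ge\alpha-|\cC|-4N\omega. \label{eq:dim}
\end{align}
For $e=(u,v)$ we have $\hat P_u\Pi_e=0$, so that
\[
\hat P_u\hat P_v=\hat P_u\big(P_{e'}+P_{e''}+(D_e-\Pi_e)\big)\hat P_v.
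\]
Using $\hat P_u=\hat P_uP_u$ and $\hat P_v=P_v\hat P_v$, we find that
\begin{equation}
\|\hat P_u\hat P_v\|\le6\omega\qquad\text{for all }(u,v)\in\cC. \label{eq:six}
\end{equation}

\textit{Step 2: Rounding to a strategy.} Fix a question $s$, and label its answers by $1,\ldots,2^{\ell_s}$. Let $L_s=\sum_aa\hat P_{s,a}$. Assign each eigenvalue of $L_s$ to a nearest label, and let $Q_{s,a}$ be the spectral projection for the eigenvalues assigned to $a$. Then $\sum_aQ_{s,a}=\Id$, so these projections form a strategy.

By \eqref{eq:six},
\[
\|(L_s-a\,\Id)\hat P_{s,a}\|\le\sum_{a'\ne a}a'\|\hat P_{s,a'}\hat P_{s,a}\|\le6\nu^2\omega.
\]
On the range of $\Id-Q_{s,a}$, all eigenvalues of $L_s-a\,\Id$ have absolute value at least $\frac12$. Thus $\|(\Id-Q_{s,a})\hat P_{s,a}\|\le12\nu^2\omega$. Squaring gives
\[
\tau(Q_{s,a}\hat P_{s,a})\ge\tau(\hat P_{s,a})-144\nu^4\omega^2.
\]
It follows that
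\[
\sum_a\|Q_{s,a}-\hat P_{s,a}\|^2\le1-\sum_a\tau(\hat P_{s,a})+288\nu^5\omega^2.
\]
Define $\beta\ge0$ by $\beta^2=\sum_{u\in\cV_1}\|Q_u-\hat P_u\|^2$. Summing over $s$ and using \eqref{eq:dim}, we get
\begin{equation}
\beta^2\le\alpha^*-\alpha+300N\nu^5\omega=\alpha^*-\alpha+\frac1{32\nu^2}, \label{eq:beta}
\end{equation}
where the equality is due to \eqref{eq:eta}.

For every conflict $(u,v)$, \eqref{eq:six} gives $\|Q_uQ_v\|\le6\omega+2\beta$. Since $\tau(Q_uQ_v)=\|Q_uQ_v\|^2$, the losing probability \eqref{eq:lose} is at most $\nu^2(6\omega+2\beta)^2$. By Theorem~\ref{th:BCV}, it is at least $\frac12$. Therefore $6\omega+2\beta\ge0.7/\nu$. As $6\omega\le0.2/\nu$, we have $\beta^2\ge1/(16\nu^2)$. Now \eqref{eq:beta} yields $\alpha\le\alpha^*-1/(32\nu^2)$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conc}

The results on $R_{\SK}$ and $C(R)$ are not sensitive to the details of the model. Our protocols are deterministic, non-interactive and strongly secret. Our converse allows any number of transmissions, and uses only the weak secrecy condition $I(\bK;\bF)=o(n)$. It also allows independent finite-valued private randomness at the terminals, as long as the key takes at most $2^{O(n)}$ values. To see this, apply the proof of Lemma~\ref{lem:rect}(b) with each terminal's randomness appended to its observation. The resulting $W$ is still rectangular, and discarding the randomness cannot increase the conditional total correlation.

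The alphabets in our construction grow with the Turing machine, and we do not know whether $R_{\SK}$ is computable for three terminals with alphabets of a fixed size. The gap in Theorem~\ref{th:main} is additive, so it leaves open how well $R_{\SK}$ can be approximated in ratio. We have also not addressed the multiterminal Wyner common information of \cite{MK14}, whose definition does not require a rectangular random variable.

Finally, a computable formula for $R_{\SK}$ with three or more terminals must be confined to a restricted class of sources, as the formula for hypergraphical sources in \cite{Chan19} is. Our construction depends on exact cancellations between the log-probabilities of different samples. It would be useful to find a checkable condition on a source under which such cancellations cannot lower the communication rate.

\end{document}
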